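# How Much Pass@k Must On-Policy Distillation Lose? Tight Worst-Case Bounds for Token-Level and Lookahead Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A KL proximal distillation update can lower Pass@k even when the teacher is more accurate on every prompt. We determine how much of this loss a different update can remove. We study exact updates that move an unrestricted student continuously to a teacher that is at least as accurate on every prompt. The updates use probabilities, but neither a verifier nor the text of the prefix. For $k\ge2$ and initial KL error at most $\varepsilon$, the best worst-case Pass@k loss at an intermediate checkpoint is $\Theta(\min\{1,k\varepsilon\})$ if the update at a prefix consults the teacher only there. It is $\Theta(\min\{1,k\varepsilon/\log k\})$ if the update may also consult the teacher on all continuations, as sequence-level on-policy objectives do. This saving has an exponential price. If the Pass@1 loss must never exceed $M\ge2$ times the initial KL error, then $\log k$ is replaced by $\log\min\{M,k\}$. We also find the optimal loss coefficient of the KL proximal update itself.

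## 1 Introduction

In on-policy distillation (OPD), a teacher scores the prefixes that a student generates (Agarwal et al., 2024; Gu et al., 2024). The resulting checkpoints can be more accurate on one attempt and yet solve fewer problems in many attempts (Ge et al., 2026). Anonymous (2026, Theorem 5) gives a quantitative example. For $k\ge2$ and initial KL error $\varepsilon\le1/(40k)$, one exact KL proximal update raises Pass@1 by at least $\varepsilon/48$ and lowers Pass@k by at least $k\varepsilon/160$, although the teacher is more accurate on every prompt. The example has one-token responses, and its loss disappears if reverse KL is replaced by forward KL. It therefore leaves open whether a better objective would remove the trade-off.

We first show how far that example can be improved. Throughout, the teacher is at least as accurate as the initial student on every prompt. With teacher weight $\alpha$, the proximal update loses at most $\alpha k\varepsilon$, and this coefficient is optimal. For $\alpha=1/2$ and the range of $\varepsilon$ above, the largest Pass@1 gain that can accompany a Pass@k loss has order $\varepsilon^{k/(2k-1)}$.

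Our main result optimizes over the update itself. We consider continuous paths from the student to the teacher, computed exactly from probabilities, without a verifier or the text of the prefix. For $k\ge2$, the best worst-case loss along the path depends on where the update at a prefix may consult the teacher.

| Teacher information used at a prefix | Best worst-case Pass@k loss |
|---|---|
| Its next-token distribution there | $\Theta(\min\{1,k\varepsilon\})$ |
| Its distribution over all continuations | $\Theta(\min\{1,k\varepsilon/\log k\})$ |
| Its next-token distribution and its probability of reaching the prefix | $0$ |

The first row covers token losses on frozen rollouts. The second covers sums of token losses in which the rollout distribution is optimized as well. The last row is attained by the familiar mixture of complete responses. Within this model, no choice of token divergence removes the trade-off. Unlimited lookahead saves a logarithmic factor, while one number describing the past removes the loss.

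## 2 Related Work

**Losses under a more accurate teacher.** The closest result is that of Anonymous (2026). Our lower bound borrows two devices from that paper: a rarely visited prefix, and the pairing of a hard prompt with an easy one. Ge et al. (2026) give a numerical reverse KL gradient step that raises Pass@1 and lowers Pass@1024. Agrawal et al. (2026) characterize when a natural gradient step on an $f$-divergence improves reward in a bandit. They give a reverse KL counterexample and a local improvement guarantee for forward cross-entropy. These results analyze given updates. We prove matching minimax bounds over classes of updates on responses with many tokens.

**Objectives and mixtures.** Proposed changes to OPD include entropy-dependent divergences (Jin et al., 2026) and tokenwise mixture targets (Xie et al., 2026). Shi et al. (2026) note that mixing tokens differs from mixing responses. Di et al. (2026) derive the token conditionals of arithmetic and geometric response mixtures and associate them with off-policy and on-policy distillation, respectively. The qualitative conflict between averaging distributions and commuting with conditioning is classical in opinion pooling (Genest and Zidek, 1986). Our bounds measure its cost in Pass@k.

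## 3 Sharp Bounds for the KL Proximal Update

An instance consists of a prompt distribution, a finite vocabulary, a response length $H$, a binary correctness function, an initial student $\pi_0$, and a teacher $\pi_{\mathrm T}$. Both policies have full support. Let $p_\pi(x)$ be the probability that $\pi$ answers prompt $x$ correctly. Pass@k (Chen et al., 2021) and the initial KL error are

$$\mathsf{Pass}_k(\pi)=\mathbb E_X\big[1-(1-p_\pi(X))^k\big],\qquad \mathcal E=\mathbb E_X\,\mathrm{KL}\big(\pi_0(\cdot\mid X)\,\|\,\pi_{\mathrm T}(\cdot\mid X)\big).$$

**Definition 1.** An instance is *$\varepsilon$-admissible* if $\mathcal E\le\varepsilon$ and $p_{\pi_{\mathrm T}}(x)\ge p_{\pi_0}(x)$ for every prompt $x$.

The KL proximal update minimizes $\alpha\,\mathrm{KL}(\nu\|\pi_{\mathrm T})+(1-\alpha)\mathrm{KL}(\nu\|\pi_0)$ over response distributions $\nu$ at each prompt. Its solution is $\pi_+\propto\pi_0^{1-\alpha}\pi_{\mathrm T}^\alpha$.

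**Theorem 1** (Proved in Appendix A.1)**.**

*(a) For $\alpha\in(0,1)$ and $k\ge1$, every $\varepsilon$-admissible instance satisfies*

$$\mathsf{Pass}_k(\pi_0)-\mathsf{Pass}_k(\pi_+)\le\alpha k\varepsilon.$$

*No smaller coefficient of $\varepsilon$ is valid for all $\varepsilon$. The inequality also holds for the tokenwise arithmetic and normalized geometric mixtures with teacher weight $\alpha$.*

*(b) Let $\alpha=1/2$, $k\ge2$, and $0<\varepsilon\le1/(40k)$. On every $\varepsilon$-admissible instance where $\pi_+$ does not raise Pass@k, it raises Pass@1 by at most $2\varepsilon^{k/(2k-1)}$. On some $\varepsilon$-admissible instance, it raises Pass@1 by at least $\varepsilon^{k/(2k-1)}/640$ and lowers Pass@k by at least $k\varepsilon/640$.*

Thus the order $k\varepsilon$ in Anonymous (2026) is optimal, and the best coefficient at $\alpha=1/2$ is $k/2$. The Pass@1 gain can be much larger than in that construction. For $k=2$, its optimal order is $\varepsilon^{2/3}$.

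## 4 Pass@k Loss under General Updates

Write $\pi(s)$ for the probability of generating the prefix $s$ given its prompt, and $\pi(\cdot\mid s)$ for the next-token distribution.

**Definition 2.** A *schedule* $F$ assigns to every pair $(\pi_0,\pi_{\mathrm T})$ a path of policies $(\pi_t)_{t\in[0,1]}$ from $\pi_0$ to $\pi_{\mathrm T}$, with next-token probabilities continuous in $t$.

- It is *token-level* if $\pi_t(\cdot\mid s)$ is a function only of $t$, $H$, the length of $s$, $\pi_0(s)$, $\pi_0(\cdot\mid s)$, and $\pi_{\mathrm T}(\cdot\mid s)$.
- It is a *lookahead* schedule if this function may also depend on the distributions of the entire continuation from $s$ under $\pi_0$ and $\pi_{\mathrm T}$.

Its worst-case loss is

$$L_k(F,\varepsilon)=\sup_{\varepsilon\text{-admissible instances}}\ \max_{t\in[0,1]}\ \big[\mathsf{Pass}_k(\pi_0)-\mathsf{Pass}_k(\pi_t)\big].$$

To connect these classes to OPD, consider minimizing over all policies $\nu$ an objective

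$$\mathbb E_X\,\mathbb E_{Y\sim\mu}\sum_{h=1}^H\ell_{t,h}\big(\nu(\cdot\mid s_h),\pi_0(\cdot\mid s_h),\pi_{\mathrm T}(\cdot\mid s_h)\big),\qquad s_h=(X,Y_{<h}),\tag{1}$$

with a fixed rule for breaking ties. If $\mu$ is a frozen rollout policy with full support, each prefix is optimized separately, so the minimizer has token-level dependence. If $\mu=\nu$, backward induction gives a minimizer with lookahead dependence. The KL proximal update is of the second kind. Either dependence is preserved when the update is repeated with the previous iterate in place of $\pi_0$. Our lower bounds therefore apply to any such losses whose minimizers lead continuously from the student to the teacher.

The response mixture $(1-t)\pi_0+t\pi_{\mathrm T}$ is also a schedule. Its success probabilities are linear in $t$, so its loss is zero for every $k$. At a prefix $s$, it gives the teacher's next-token distribution the weight

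$$\frac{t\pi_{\mathrm T}(s)}{(1-t)\pi_0(s)+t\pi_{\mathrm T}(s)}.$$

This requires $\pi_{\mathrm T}(s)$, which a lookahead schedule does not see.

### 4.1 An Upper Bound from Lookahead

By Theorem 1, tokenwise interpolation has $L_k\le k\varepsilon$. Lookahead can improve this order.

**Theorem 2** (Proved in Appendix A.2)**.** *There is a universal constant $C$ such that, for every $M\ge2$, one lookahead schedule $F_M$ satisfies, for all $\varepsilon>0$ and $k\ge1$,*

$$L_1(F_M,\varepsilon)\le M\varepsilon,\qquad L_k(F_M,\varepsilon)\le M\varepsilon+\frac{Ck\varepsilon}{\log M}.$$

*Proof sketch.* Losing an arbitrary set of probability $\delta$ can cost $k\delta$ in Pass@k. Scaling all probabilities by $1-\delta$ costs at most $\delta$. We therefore take a small fraction of the probability of every response and spend it on responses along which the policies disagree. Raising their probabilities by a factor of up to $N$, a small power of $M$, covers a response mixture except for mass $O(\varepsilon/\log N)$.

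The difficulty is that a lookahead update cannot remember whether it has already applied this factor. We construct a reweighting rule that favors future disagreement and retains a power of its gain after the disagreement has passed.

The constant $C$ is large. The schedule serves to establish the optimal order, and we do not propose it as a training method.

### 4.2 A Lower Bound from Independent Tokens

**Theorem 3** (Proved in Appendix A.3)**.** *There is a universal $c_0>0$ such that the following hold for all $k\ge2$ and $\varepsilon>0$.*

*(a) Every token-level schedule has $L_k(F,\varepsilon)\ge c_0\min\{1,k\varepsilon\}$.*

*(b) Every lookahead schedule has $L_k(F,\varepsilon)\ge c_0\min\{1,k\varepsilon/\log k\}$.*

*(c) If $M\ge2$ and a lookahead schedule has $L_1(F,\varepsilon')\le M\varepsilon'$ for all $\varepsilon'>0$, then $L_k(F,\varepsilon)\ge c_0\min\{1,k\varepsilon/\log M\}$.*

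*Each loss occurs at a checkpoint with strictly higher Pass@1 than $\pi_0$. The instances use a binary vocabulary and a uniform initial student. They have $H=O(\log k)$ in (a) and (b), and $H=O(\log k+\log M)$ in (c).*

*Proof sketch.* After a prefix of probability about $1/k$, the student and teacher generate $m$ independent bits with different biases. Every checkpoint also generates independent bits there, so some checkpoint concentrates on strings typical of neither policy. We make these strings incorrect. To compensate, the schedule would have to raise the probability of the prefix by a factor $e^{\Omega(m)}$. A token-level schedule cannot locate the prefix. A lookahead schedule can raise it by at most a factor $O(k)$, and any increase costs Pass@1 under another correctness function.

**Remark.** The proof uses continuity only to make an average of next-token probabilities enter $[0.6,0.7]$. It therefore also covers discrete iterations with the same dependence on the teacher, provided they converge to the teacher and change each next-token probability by at most $0.1$ per step.

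**Corollary 4.** *For $k\ge2$, $M\ge2$, and $\varepsilon>0$, with universal implicit constants,*

$$\inf_{F\text{ token-level}}L_k(F,\varepsilon)=\Theta\big(\min\{1,k\varepsilon\}\big),\qquad \inf_{F\text{ lookahead}}L_k(F,\varepsilon)=\Theta\Big(\min\Big\{1,\frac{k\varepsilon}{\log k}\Big\}\Big).$$

*Over lookahead schedules with $L_1(F,\varepsilon')\le M\varepsilon'$ for all $\varepsilon'>0$, the infimum is*

$$\Theta\Big(\min\Big\{1,\frac{k\varepsilon}{\log\min\{M,k\}}\Big\}\Big).$$

*Proof.* Theorem 3 gives the lower bounds. For the upper bounds, use $L_k\le1$, Theorem 1(a), and Theorem 2 with parameter $\max\{2,\min\{M,\sqrt k\}\}$. Take $M=k$ when Pass@1 is unconstrained. ∎

For $\varepsilon\le1/k$, reducing the worst-case Pass@k loss from $k\varepsilon$ to $k\varepsilon/a$ for a large factor $a$ thus requires a worst-case Pass@1 loss of $e^{\Omega(a)}$ per unit of KL error.

## 5 Conclusion

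The worst-case Pass@k loss of the KL proximal update is shared, up to a constant, by every token-level schedule. Lookahead can reduce it by a factor of order $\log k$ and no more. These statements concern intermediate checkpoints of an unrestricted student under exact updates. They do not cover rules that read the prefix text or a verifier, or the effects of shared parameters and finite samples. They also do not cover repeated gradient steps whose size at a prefix depends on the current student's probability of reaching it.

## A Proofs

At a fixed prompt $x$, let $P$ and $Q$ be the response distributions of the initial student and the teacher, and put $\varepsilon_x=\mathrm{KL}(P\|Q)$. The function $f_k(p)=1-(1-p)^k$ is increasing, concave, and $k$-Lipschitz on $[0,1]$, with $f_k(0)=0$.

We use three standard facts about distributions $\mu,\nu$. First,

$$\frac12\sum\frac{(\mu-\nu)^2}{\mu+\nu}\le\sum(\sqrt\mu-\sqrt\nu)^2\le\mathrm{KL}(\mu\|\nu)\le\sum\frac{(\mu-\nu)^2}{\nu}.\tag{2}$$

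Second, $\nu\le2\mu+2(\sqrt\mu-\sqrt\nu)^2$ pointwise, so

$$\mathbb E_\nu f\le2\,\mathbb E_\mu f+2\,\mathrm{KL}(\mu\|\nu)\qquad\text{for }0\le f\le1.\tag{3}$$

Third, KL controls coverage (see Chen et al., 2025):

$$\sum(\mu-N\nu)_+\le\frac{2\,\mathrm{KL}(\mu\|\nu)}{\log N}\qquad\text{for }N\ge e^2.\tag{4}$$

Indeed, the terms $\mu\log(\mu/\nu)-\mu+\nu$ are nonnegative, sum to the KL, and are at least $\mu(\log N-1)$ wherever $\mu>N\nu$.

### A.1 Proof of Theorem 1

**1. The upper bound in (a).** Let $G=P^{1-\alpha}Q^\alpha$. By the arithmetic–geometric mean inequality, the response mixture $(1-\alpha)P+\alpha Q$ and the tokenwise arithmetic mixture dominate $G$ pointwise. Both geometric mixtures also dominate $G$, because their normalizers are at most one. Jensen's inequality gives

$$\sum_yG(y)=\mathbb E_P(Q/P)^\alpha\ge e^{-\alpha\varepsilon_x}\ge1-\alpha\varepsilon_x.$$

Two distributions that dominate $G$ are therefore within total variation $\alpha\varepsilon_x$. Write $p=p_{\pi_0}(x)$ and $\Delta=p_{\pi_{\mathrm T}}(x)-p\ge0$. For each of the three updates, the new success probability $p_+$ satisfies

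$$|p_+-(p+\alpha\Delta)|\le\alpha\varepsilon_x.\tag{5}$$

Hence $f_k(p)-f_k(p_+)\le\alpha k\varepsilon_x$. Averaging over prompts proves the bound.

**2. The coefficient is optimal.** Use one prompt and three responses, the first two correct, with

$$P=(p-\gamma,\ \gamma,\ 1-p),\qquad Q=(p(1-\theta),\ p\theta,\ 1-p).$$

As $\gamma\downarrow0$, the KL error tends to $-p\log(1-\theta)$, and

$$p_+\to\frac{p(1-\theta)^\alpha}{p(1-\theta)^\alpha+1-p}=p-\alpha p(1-p)\theta+O(\theta^2).$$

Next let $\theta\downarrow0$. The ratio of Pass@k loss to KL error tends to $\alpha k(1-p)^k$, which approaches $\alpha k$ as $p\downarrow0$.

**3. The upper bound in (b).** Put $u=1-p$, so $\Delta\le u$. Prompts with $u=0$ have $\Delta=0$ and are omitted from the ratios below. We have

$$f_k(p+\Delta/2)-f_k(p)\ge\frac{k\Delta}{2}\Big(\frac u2\Big)^{k-1}.$$

If Pass@k does not increase, Eq. (5) gives $\mathbb E[\Delta(u/2)^{k-1}]\le\varepsilon$. Data processing and Eq. (2) give $\varepsilon_x\ge(\sqrt u-\sqrt{u-\Delta})^2\ge\Delta^2/(4u)$. By Hölder's inequality,

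$$\mathbb E\Delta\le\Big(\mathbb E\big[\Delta(u/2)^{k-1}\big]\Big)^{\frac1{2k-1}}\Big(\mathbb E\frac{\Delta^2}{u/2}\Big)^{\frac{k-1}{2k-1}}\le\sqrt8\,\varepsilon^{\frac k{2k-1}}.$$

By Eq. (5), the Pass@1 gain is at most $(\mathbb E\Delta+\varepsilon)/2\le2\varepsilon^{k/(2k-1)}$.

**4. The construction in (b).** For these parameters, Anonymous (2026, Theorem 5 and Appendix A.5) gives an $\varepsilon$-admissible instance with three responses, a positive Pass@1 gain, and a Pass@k loss of at least $k\varepsilon/160$. Give that instance half of the prompt probability.

Give the other half to a new prompt with two correct responses, equally likely under each policy. Let the student and teacher fail there with probabilities $u$ and $u-\Delta$, where

$$u=\tfrac12\varepsilon^{1/(2k-1)},\qquad\Delta=\tfrac1{160}\varepsilon^{k/(2k-1)}.$$

By Eq. (2), its KL error is at most $4\Delta^2/u\le\varepsilon$. The update averages the log-odds of failure. Log-odds is concave on $(0,1/2]$, so the new failure probability lies in $[u-\Delta,u-\Delta/2]$. This prompt gains at least $\Delta/2$ in Pass@1 and at most $k\Delta u^{k-1}\le k\varepsilon/320$ in Pass@k. Averaging the two halves proves (b). ∎

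### A.2 Proof of Theorem 2

Fix a prompt. A response $y$ has tokens $a_1,\dots,a_H$ and prefixes $s_1,\dots,s_{H+1}$, where $s_{h+1}=s_ha_h$ and $s_{H+1}=y$.

**1. A reweighting rule.** Let $R$ be a policy with full support and next-token distributions $r_s$. Assign a mark $d(s,a)\in[0,1]$ to each prefix and token, and let $A(y)=\sum_hd(s_h,a_h)$. Set $D(y)=0$ on complete responses, and define backward

$$D(s,a)=d(s,a)+(1-d(s,a))D(sa),\qquad D(s)=\sum_ar_s(a)D(s,a).$$

At the empty prefix this gives

$$D_0=\mathbb E_R\Big[1-\prod_h(1-d(s_h,a_h))\Big]\le\mathbb E_R\min\{1,A\}.$$

For $b\ge0$, define a policy $R^b$ by

$$J(s,a)=\frac{1+bD(s,a)}{1+bD(s)},\qquad r^b_s(a)\propto r_s(a)\Big(1+\sqrt{J(s,a)}\Big).\tag{6}$$

The rule at $s$ uses only probabilities and marks at $s$ and its extensions, and $R^0=R$. Its analysis rests on the idea that a rebalanced portfolio gains from fluctuations (see Cover, 1991).

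**Lemma 5.** *For every $b\ge0$, $R^b\ge(1-bD_0)R$ pointwise. If $N\ge2$ and $b=N^{90}$, there is a set $E$ with $R(E)\le D_0/N^2$ such that*

$$R^b(y)\ge(1-bD_0)\,R(y)\,B(y)\quad\text{for }y\notin E,\qquad B:=\min\{1+N^2A,\ N\}.\tag{7}$$

*Proof.* At each prefix, $\mathbb E_{r_s}J=1$. Put $\kappa_s=1-\mathbb E_{r_s}\sqrt J\in[0,1]$, so that $\mathbb E_{r_s}(\sqrt J-1)^2=2\kappa_s$. Then

$$\frac{r_s^b(a)}{r_s(a)}=J^{1/4}v,\qquad v:=\frac{1+\sqrt J}{2J^{1/4}}\cdot\frac1{1-\kappa_s/2}.$$

Both factors of $v$ are at least one. Along a response, let $K_h=\prod_{j\le h}J_j$ and $V_h=\prod_{j\le h}v_j$. Telescoping gives

$$K_h=\frac{1+bD(s_h,a_h)}{1+bD_0}\prod_{j<h}\gamma_j,\qquad\gamma_j:=\frac{1+bD(s_j,a_j)}{1+bD(s_{j+1})}\ge1.\tag{8}$$

Since $D(s_{H+1})=0$,

$$\frac{R^b(y)}{R(y)}=(1+bD_0)^{-1/4}\Big(\prod_{h\le H}\gamma_h\Big)^{1/4}V_H.\tag{9}$$

The first claim follows from $(1+bD_0)^{-1/4}\ge1-bD_0$.

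For the second claim, assume $bD_0<1$, since otherwise Eq. (7) holds everywhere. Put $\delta=1/(16N^2)$, so $b\delta\ge4$. Suppose that $D(s_h,a_h)\le\delta$ at every position. Then $D(s_{h+1})\le1/2$, and

$$\frac1{\gamma_h}=1-\frac{b\,d(s_h,a_h)(1-D(s_{h+1}))}{1+bD(s_h,a_h)}\le1-\frac{d(s_h,a_h)}{4\delta}.$$

Thus $(\prod_h\gamma_h)^{1/4}\ge e^{N^2A}$, and Eq. (7) holds. By Eq. (9), it also holds whenever $V_H\ge N$. It remains to bound the probability of

$$E=\{V_H<N\text{ and }D(s_h,a_h)>\delta\text{ for some }h\}.$$

We claim that $Z_h=K_h^2V_h^{-64}$ is a supermartingale under $R$. At one prefix, put $w=\sqrt J$ and $\phi=4w^3/(1+w)^2$. Then

$$J^2v^{-64}\le\phi^2(1-\kappa_s/2)^{64},\qquad\phi\le w^2,\qquad|\phi-1|=|w-1|\,\frac{4w^2+3w+1}{(1+w)^2}\le4|w-1|.$$

The claim follows from

$$\mathbb E\phi^2=2\,\mathbb E\phi-1+\mathbb E(\phi-1)^2\le1+32\kappa_s\le(1-\kappa_s/2)^{-64}.$$

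Let $\sigma$ be the first time that $K_h\ge2$. By Eq. (8), $K_h-1+bD_0$ is a nonnegative martingale with mean $bD_0$. The maximal inequality gives $R(\sigma\le H)\le bD_0$. Since $J\le16v^4$, we have $K_\sigma\le32V_\sigma^4$ and hence $Z_\sigma\le2^{10}$.

On $E$, Eq. (8) gives a position $h$ with $K_h\ge b\delta/2\ge2$. At that position, $h\ge\sigma$ and $Z_h\ge b^2/(2^{10}N^{68})$. The maximal inequality for $Z$, started at $\sigma$, yields

$$R(E)\le bD_0\cdot\frac{2^{20}N^{68}}{b^2}=\frac{2^{20}D_0}{N^{22}}\le\frac{D_0}{N^2}.\qquad∎$$

**2. The base path and the marks.** Let $p_s,q_s$ be the next-token distributions of $P,Q$. Let $P_s,Q_s$ be their continuation distributions, and put $\varepsilon_s=\mathrm{KL}(P_s\|Q_s)$. Call $s$ *large* if $\varepsilon_s\ge1/12$, and *small* otherwise. Define

$$z(s,a)=\frac{q_s(a)-p_s(a)}{q_s(a)+p_s(a)},\qquad\Gamma_s=\sum_a(p_s(a)+q_s(a))\,z(s,a)^2.$$

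By Eq. (2), $\Gamma_s\le\min\{2,\,2\,\mathrm{KL}(p_s\|q_s)\}$. Choose the marks and base policy as

$$d(s,a)=\begin{cases}1,&s\text{ large},\\ \min\{1,\,z(s,a)^2+\Gamma_s\},&s\text{ small},\end{cases}\qquad r_s=\begin{cases}(1-\beta)p_s+\beta q_s,&s\text{ large},\\(1-\lambda)p_s+\lambda q_s,&s\text{ small}.\end{cases}$$

The pair $(\beta,\lambda)$ moves along straight segments from $(0,0)$ to $(1,0)$ and then to $(1,1)$. In particular, $\lambda>0$ implies $\beta=1$. We compare $R$ with the response mixture $S=(1-\lambda)P+\lambda Q$.

Convexity and the KL chain rule give $\mathrm{KL}(P\|R)\le\varepsilon_x$. Applying the chain rule at the first large prefix shows that $P$ visits a large prefix with probability at most $12\varepsilon_x$. Also $\mathbb E_{p_s}[z^2+\Gamma_s]\le4\,\mathrm{KL}(p_s\|q_s)$. Hence $\mathbb E_P\min\{1,A\}\le16\varepsilon_x$, and Eq. (3) gives

$$D_0\le34\varepsilon_x\tag{10}$$

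along the whole path.

**3. The KL from the mixture to the base policy.** For a continuation from $s$, let $A'$ be the sum of $\Gamma$ over its small prefixes, including $s$ if it is small. Put $\psi(s)=\mathbb E_{Q_s}A'$ and $\psi^*=\max_s\psi(s)$. Since $\mathbb E_{P_s}A'\le2\varepsilon_s$, Eq. (3) gives $\mathbb E_{Q_s}\min\{1,A'\}\le6\varepsilon_s$.

When the partial sum of $A'$ first exceeds one, it is at most three, and the rest has conditional mean at most $\psi^*$. Therefore

$$\psi(s)\le(3+\psi^*)\,\mathbb E_{Q_s}\min\{1,A'\}\le6\varepsilon_s(3+\psi^*).$$

At a large prefix, $\psi$ is an average of its values one token later. So $\psi^*$ is zero or is attained at a small prefix. This gives $\psi^*\le(3+\psi^*)/2$, and hence $\psi^*\le3$. At the empty prefix we obtain $\mathbb E_QA'\le36\varepsilon_x$.

If $\lambda>0$, then $r_s=q_s$ at large prefixes. At small prefixes, Eq. (2) and $r_s\ge\lambda(1-\lambda)(p_s+q_s)$ give $\lambda\,\mathrm{KL}(q_s\|r_s)\le\Gamma_s$. Thus $\lambda\,\mathrm{KL}(Q\|R)\le36\varepsilon_x$, which also holds when $\lambda=0$. By convexity,

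$$\mathrm{KL}(S\|R)\le37\varepsilon_x.\tag{11}$$

**4. Covering the mixture.** Let $N\ge256$. We show that, for a universal $C_1$,

$$\sum_y\big(S(y)-R(y)B(y)\big)_+\le\frac{C_1\varepsilon_x}{\log N}.\tag{12}$$

By Eqs. (4) and (11), responses with $B=N$ contribute at most $74\varepsilon_x/\log N$.

Every other response has $B=1+N^2A$ and $A<1/N$. It visits no large prefix, and none of its marks is truncated. On such a response,

$$A=\widetilde A:=\sum_h\big(z(s_h,a_h)^2+\Gamma_{s_h}\big),\qquad R\ge P^{1-\lambda}Q^\lambda.$$

Put $U=(P+Q)/2$ and $W=(Q-P)/(Q+P)$. Then

$$R\ge\min\{P,Q\}=U(1-|W|),\qquad S-R\le(\sqrt P-\sqrt Q)^2\le2UW^2.$$

For the bound on $S-R$, note that the gaps between the arithmetic and geometric means at weights $\lambda$ and $1-\lambda$ are nonnegative and sum to at most $(\sqrt P-\sqrt Q)^2$.

A positive term in Eq. (12) now requires $W^2>NA/4$. If $|W|>1/2$, this follows from $A<1/N$. Otherwise it follows from $2UW^2>N^2AR\ge N^2AU/2$. The remaining responses therefore contribute at most

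$$2\,\mathbb E_U\big[W^2\,\mathbf 1\{\widetilde A<4W^2/N\}\big].\tag{13}$$

We bound this by the good-$\lambda$ method of Burkholder (1973). Let $W_h$ be the ratio $(Q-P)/(Q+P)$ for the first $h$ tokens, so $W_0=0$ and $W_H=W$. Under $U$, when $W_{h-1}=w$, the next token has probability $(p_s+q_s)(1+wz)/2$, and

$$W_h-W_{h-1}=\frac{(1-w^2)z}{1+wz},\qquad 0\le\frac{1-w^2}{1+wz}\le2.$$

Thus $(W_h)$ is a martingale. Its increments have magnitude at most $2|z|$ and conditional variance at most $\Gamma_{s_h}$. By Eq. (2), $\mathbb E_UW^2\le\varepsilon_x$.

For $\theta>0$, consider the event

$$G_\theta=\{3\theta<|W|\le4\theta,\ \widetilde A<4W^2/N\}.$$

On $G_\theta$, we have $\widetilde A<64\theta^2/N$, so every increment has magnitude at most $16\theta/\sqrt N\le\theta$. Let $\tau$ be the first time that $|W_h|>\theta$. On $G_\theta$ it follows that $|W_\tau|\le2\theta$ and $|W-W_\tau|>\theta$.

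Start the martingale at $\tau$, and halt it just before its subsequent sum of $\Gamma_{s_h}$ would exceed $64\theta^2/N$. This is a valid stopping rule because $\Gamma_{s_h}$ is known before token $h$. No halt occurs on $G_\theta$. Chebyshev's inequality, conditionally on the tokens up to $\tau$, gives

$$U(G_\theta)\le\frac{64}N\,U\big(\max_h|W_h|>\theta\big).$$

Integrating against $2\theta\,d\theta$ and using Doob's inequality yields

$$\frac7{144}\,\mathbb E_U\big[W^2\,\mathbf 1\{\widetilde A<4W^2/N\}\big]\le\frac{64}N\,\mathbb E_U\max_hW_h^2\le\frac{256\,\varepsilon_x}N.$$

So Eq. (13) is $O(\varepsilon_x/N)$, which proves Eq. (12).

**5. The schedule.** The checkpoints are the policies $R^b$ of Eq. (6), in three phases:

1. Keep $R=P$ and raise $b$ from $0$ to $N^{90}$.
2. Keep $b=N^{90}$ and move $R$ along the base path.
3. Keep $R=Q$ and lower $b$ to $0$.

This path is continuous and joins $P$ to $Q$. Every quantity used at $s$ is determined by the path parameter, $P_s$, and $Q_s$. It is therefore a lookahead schedule.

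Put $\eta=\min\{1,34N^{90}\varepsilon_x\}$. In the second phase, let $T=\min\{S,RB\}$ outside $E$, and $T=0$ on $E$. Lemma 5 and Eqs. (10) and (12) give, for a universal $C_2$,

$$R^b\ge(1-\eta)T,\qquad\sum_y(S-T)\le\sum_y(S-RB)_++N\,R(E)\le\frac{C_2\varepsilon_x}{\log N}.$$

In the first and third phases, the same conclusions hold with $T=S=R$, by the first claim of Lemma 5.

By admissibility, $S$ succeeds with probability at least $p=p_{\pi_0}(x)$. The mass $p'$ that $T$ gives to correct responses is thus at least $p-C_2\varepsilon_x/\log N$. Concavity gives $f_k((1-\eta)p')\ge f_k(p')-\eta$. Every checkpoint therefore loses at most

$$34N^{90}\varepsilon_x+\frac{C_2k\varepsilon_x}{\log N}$$

at this prompt. Average over prompts and take $N=(M/68)^{1/90}$. For $M$ above a universal constant $M_0$, we have $N\ge256$, $\log N\ge(\log M)/180$, and $C_2/\log N\le M/2$. Both claims follow. For $2\le M\le M_0$, use tokenwise arithmetic interpolation, apply Theorem 1(a), and take $C\ge\log M_0$. ∎

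### A.3 Proof of Theorem 3

**1. The policies.** Let $\ell=\lceil\log_2k\rceil$ and $u=2^{-\ell}\in(\frac1{2k},\frac1k]$. Let $m\ge231$ be an odd integer, chosen in Step 4, and put $\zeta=e^{-m/50}\le1/100$. Responses have $H=\ell+m$ bits, and the initial student is uniform.

Fix a key $g\in\{0,1\}^\ell$. The teacher generates its first $\ell$ bits uniformly. If they equal $g$, it generates $m$ independent bits, each equal to one with probability $0.9$. Otherwise it continues uniformly. The KL error at such a prompt is $um\log(5/3)\le um$.

**2. An intermediate checkpoint.** Consider position $\ell+i$ after a prefix that begins with $g$. The inputs allowed in Definition 2 are the same for all such prefixes and all choices of $g$. The schedule therefore outputs a one with a probability $r_i(t)$ that depends on neither. Conditionally on the key, the last $m$ bits of every checkpoint are independent.

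The average $\frac1m\sum_ir_i(t)$ moves continuously from $0.5$ to $0.9$. Choose $t^*$, independently of $g$, at which it lies in $[0.6,0.7]$. Let $\widehat u$ be the probability that $\pi_{t^*}$ generates the key.

Call a response *low* if it begins with $g$ and the fraction of ones in its last $m$ bits is below $0.5$. Call it *high* if it begins with $g$ and this fraction exceeds $0.8$. Conditionally on the key, symmetry and Hoeffding's inequality give the following.

- The initial student is low with probability $1/2$ and high with probability at most $\zeta$.
- The teacher is high with probability at least $1-\zeta$.
- The checkpoint $\pi_{t^*}$ is low with probability at most $\zeta$ and high with probability at most $\zeta$.

**3. Three correctness functions.** We use the same policies on three prompts. The schedule cannot distinguish them.

| Prompt | Correctness | Quantity | Initial student | Teacher | $\pi_{t^*}$ |
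|---|---|---|---|---|---|
| Hard | Correct exactly when low or high | Success | $[u/2,\ u/2+\zeta u]$ | $\ge(1-\zeta)u$ | $\le2\zeta\widehat u$ |
| Easy | Incorrect exactly when low | Failure | $u/2$ | $\le\zeta u$ | $\le\zeta\widehat u$ |
| Test | Incorrect exactly when it begins with $g$ and is not high | Failure | $[(1-\zeta)u,\ u]$ | $\le\zeta u$ | $\ge(1-\zeta)\widehat u$ |

The teacher is strictly more accurate than the initial student on all three.

**4. Choosing the length.** In each case we arrange that

$$\zeta\widehat u\le u/100.\tag{14}$$

For (a), take $m=231$. Both next-token distributions are uniform at the first $\ell$ positions. A token-level schedule therefore generates these bits from a distribution that does not depend on $g$. Choose $g$ to be a least likely string under that distribution at time $t^*$. Then $\widehat u\le u$.

For (b), use $\widehat u\le1$ and choose $m=O(\log k)$ with $\zeta\le u/100$.

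For (c), apply the assumed Pass@1 guarantee to the instance containing only the test prompt. It gives

$$(1-\zeta)\widehat u-u\le Mum,$$

so $\widehat u\le2Mmu$. Choose $m=O(\log M)$ with $2Mm\,e^{-m/50}\le1/100$.

**5. The loss.** Put $w=\frac13\min\{1,k\varepsilon/m\}$. Give the hard prompt probability $w$ and the easy prompt probability $2w$. Put the remaining probability on a prompt where both policies are uniform and no response is correct. The KL error is at most $3wum\le\varepsilon$, so the instance is $\varepsilon$-admissible.

On the hard prompt, the initial Pass@k is at least $1-e^{-ku/2}\ge1-e^{-1/4}>0.22$. By Eq. (14), the checkpoint's Pass@k is at most $ku/50\le0.02$. On the easy prompt, Pass@k can increase by at most $(u/2)^k\le1/16$. Hence

$$\mathsf{Pass}_k(\pi_0)-\mathsf{Pass}_k(\pi_{t^*})\ge w\Big(\frac15-\frac18\Big)=\frac1{40}\min\Big\{1,\frac{k\varepsilon}m\Big\}.$$

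At the same checkpoint,

$$\mathsf{Pass}_1(\pi_{t^*})-\mathsf{Pass}_1(\pi_0)\ge2w(0.49u)-w(0.51u)>0.$$

Substituting the three choices of $m$ proves the theorem. ∎
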